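# Source Tails and Codecell Convexity in Optimal Two-Resolution Scalar Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks for which source densities optimal fixed-rate two-resolution scalar quantizers have convex codecells under squared error. Convexity fails even for the Gaussian source. Fix a first rate $R_1\ge2$, let the incremental rate $R_2$ be large, and let $\theta$ be the weight of the coarse distortion relative to the fine one. Then no optimal Gaussian code is convex when $0<\theta\le cR_2^{-3/2}$, and every optimal code is convex when $\theta\ge CR_2^{-3/2}$, where $c$ and $C$ depend on $R_1$. Convexity also fails, at suitable rates and weights, for every density with a regular tail and a finite moment of order greater than two. In contrast, if the density is Lipschitz and bounded away from zero on a bounded interval of support, then every optimal code is convex once $R_1$ is large enough, uniformly over all incremental rates and positive weights.**

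## I. Introduction

A two-resolution scalar quantizer describes a source sample in two installments. The first $R_1$ bits identify a coarse codecell, and the next $R_2$ bits identify a fine codecell inside it. The designer minimizes a weighted sum of the two distortions. The code is called convex if all of its codecells are intervals.

Much of the prior work concerns convex codes. They can be designed by iterative descent [1] or, on finite alphabets, by shortest path algorithms [2], [3]. Dumitrescu and Wu [4] prove that the locally optimal convex code is unique for log-concave densities, and that convex codes are asymptotically optimal when all resolutions have high rate. These results do not say whether the best convex code is the best code at given rates.

A second line of work shows that it need not be. Effros and Muresan [5], [3] give finite-alphabet counterexamples. Effros [6] examines a four-letter example in detail and uses the convexity of the finest partition to design globally optimal codes. Antos [7], in the work closest to this one, constructs counterexamples with bounded continuous densities. All of these sources are built for the purpose. To our knowledge, no counterexample was known among the standard source models, and exact optimality of convex codes at all weights was not known for any broad class of densities.

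This paper gives results of both kinds, according to how the density behaves at the ends of its support.

Theorem 1 treats densities that decay to zero in a regular way. For every sufficiently large $R_1$, their optimal codes are non-convex when $R_2$ is large and the coarse weight is small. For Gaussian and Laplacian sources, $R_1\ge2$ suffices. For the densities proportional to $e^{-|x|^\beta}$ and the same rates, Theorem 2 locates the critical weight within a constant factor. Theorem 3 treats Lipschitz densities bounded away from zero, such as a Gaussian truncated to any bounded interval. Their optimal codes are convex for all large $R_1$, whatever the weight and the incremental rate.

The failure has a simple cause. A fixed-rate code gives every coarse codecell the same number of fine codewords, but the outermost codecell needs more than its neighbor. The far tail uses codewords while carrying almost no probability. Assigning it to the neighbor is therefore a cheap way to borrow codewords.

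## II. Preliminaries

The source $X$ has a finite moment of some order greater than two. Its density $f$ is positive and continuous on an interval $S=(a,b)$, possibly unbounded, and zero elsewhere. Sets that differ by a null set are identified. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### A. Conventional Scalar Quantizers

For a Borel set $A\subseteq S$, let $p(A)$ be its probability and $\mu(A)$ its centroid, and define

$$d_j(A)=\inf_{z_1,\dots,z_j}\int_A\min_i(x-z_i)^2f(x)\,dx,\qquad w(A)=\int_Af(x)^{1/3}dx .$$

Write $d(A)=d_1(A)$, and let $g(A)=d_1(A)-d_2(A)$ be the gain from splitting $A$. We use the following properties.

1) $w(A)$ is finite, and $j^2d_j(A)\to w(A)^3/12$ as $j\to\infty$.

2) The sequence $d_j(A)$ is convex in $j$.

3) If the endpoints of intervals $A_j$ converge in $[-\infty,\infty]$ to those of a possibly empty interval $A$, then
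$$j^2d_j(A_j)\to \frac{w(A)^3}{12},\qquad j^3\big(d_{j-1}(A_j)-d_j(A_j)\big)\to \frac{w(A)^3}{6}.$$

4) $g(A)\ge\big(\int_A|x-\mu(A)|f\big)^2/p(A)$.

Property 1 is the high-resolution formula [8, Theorem 6.2]. Property 2 follows from the Monge property for finite alphabets [9], [10, Section 2.4]. It extends to densities because $\sqrt{d_j}$ is continuous under $L^2$ approximation of the source. Property 4 follows by splitting $A$ at its centroid.

For property 3, enclose $A_j$ between two fixed intervals close to $A$ and apply property 1. This gives $j^2d_{i}(A_j)\to w(A)^3/(12s^2)$ whenever $i/j\to s>0$. By property 2, the distortions of $A_j$ satisfy
$$\frac{d_j-d_{j+h}}h\le d_{j-1}-d_j\le\frac{d_{j-h}-d_j}h .$$
Take $h=\lfloor\epsilon j\rfloor$, multiply by $j^3$, and let $j\to\infty$ and then $\epsilon\to0$.

### B. Two-Resolution Scalar Quantizers

For integer rates $R_1,R_2\ge1$, set
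$$k=2^{R_1},\qquad n=2^{R_2},\qquad K=kn.$$
A code partitions $S$ into at most $k$ *coarse cells* and partitions each of these into at most $n$ *fine cells*. Each cell has a codeword. Let $y(x)$ and $z(x)$ be the coarse and fine codewords for $x$, and let $D_1$ and $D_2$ be their mean squared errors.

If the resolutions are used with positive probabilities $q(1)$ and $q(2)$, put $\theta=q(1)/q(2)$. An optimal code minimizes
$$J=\theta D_1+D_2=\int Vf,\qquad V(x)=\theta(x-y(x))^2+(x-z(x))^2.$$
Throughout, $0<\theta<\infty$. Affine changes of the source do not affect whether optimal codes are convex.

Consider adjacent fine intervals $I$ and $I'$, with $I$ on the left, and let their codewords be $(y,z)$ and $(y',z')$. We call the pair a *descent* if $y>y'$. The reflection $x\mapsto-x$ takes descents to descents.

The next lemma collects the optimality conditions. The argument that fine cells are intervals is that of [3, Theorem 6] and [6, Theorem 2].

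*Lemma 1:* An optimal code exists, and every optimal code has the following properties.

(a) It has $K$ nonempty fine cells, all intervals. Every codeword is the centroid of its cell, and the fine cells of a coarse cell $A$ achieve $d_n(A)$.

(b) At the common endpoint $t$ of adjacent fine cells,
$$\theta(t-y)^2+(t-z)^2=\theta(t-y')^2+(t-z')^2, \tag{1}$$
$$z'-z>\theta(y-y'). \tag{2}$$

(c) If the code is not convex, it has a descent.

(d) Every fine cell $I$ satisfies $d(I)\le Cn^{-2}$ and $g(I)\le Cn^{-3}$, where $C$ depends only on $f$.

*Proof:* For fixed codewords, the best encoder makes $V$ the minimum of the $K$ quadratics $\theta(x-y)^2+(x-z)^2$. By Fatou's lemma, the resulting cost is lower semicontinuous as the codewords range over $[-\infty,\infty]$. It therefore has a minimizer. Infinite codewords are unused and can be replaced by finite ones.

In an optimal code no cell is empty, since otherwise a nonempty cell could be split at a strict gain. The centroid and $d_n(A)$ conditions are immediate. The $K$ quadratics are distinct, since two cells with the same quadratic could be merged at no cost. Any two thus differ by a nonzero affine function, so each is smallest on an interval. At $t$, the left quadratic minus the right one vanishes and has positive slope. This proves (a) and (b).

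For (c), suppose that coarse cells $A\neq A'$ share a codeword $y$. Exchanging fine cells $I\subset A$ and $I'\subset A'$ leaves $J$ unchanged. The new code is optimal, so its centroid condition gives $\int_I(x-y)f=\int_{I'}(x-y)f$. For fixed $I'$, the $n$ integrals on the left are equal and sum to zero. Hence $n\ge2$ disjoint intervals have the same centroid, which is impossible.

The coarse cells are therefore the level sets of $y(x)$. Without a descent this function is nondecreasing, and its level sets are intervals.

For (d), let $A$ be the coarse cell containing $I$. Then $d(I)\le d_n(A)\le d_n(S)$, and property 2 gives
$$g(I)\le d_n(A)-d_{n+1}(A)\le(2/n)\,d_{n/2}(S).$$
Now apply property 1. ■

## III. Sources with Tails

We say that $f$ has a *regular tail* at $b$ if it decreases monotonically to zero near $b$ and there are a real number $\gamma<1/3$ and a positive function $\sigma$ such that, as $t\uparrow b$,
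$$\frac{f(t+\sigma(t)\tau)}{f(t)}\to(1+\gamma\tau)^{-1/\gamma} \tag{3}$$
locally uniformly on $\{\tau:1+\gamma\tau>0\}$. The limit is read as $e^{-\tau}$ when $\gamma=0$. We also require that, for some $\alpha>3$ and all $t$ near $b$, the ratio be at most $C(1+\tau)^{-\alpha}$ for $\tau\ge0$. A tail at $a$ is handled by reflection.

The limits in (3) are the generalized Pareto shapes of extreme value theory. The definition covers the following monotone tails.

- If $f\sim cx^{-\alpha}$ with $\alpha>3$, take $\sigma=t/\alpha$ and $\gamma=1/\alpha$.
- If $f\sim c(b-x)^\nu$ with $\nu>0$, take $\sigma=(b-t)/\nu$ and $\gamma=-1/\nu$.
- If $f\propto e^{-|x|^\beta}$ with $\beta>0$, take $\sigma=t^{1-\beta}/\beta$ and $\gamma=0$. With $N=\beta t^\beta\ge4$, the ratio is at most $(1+\tau/N)^{-N}\le(1+\tau/4)^{-4}$.

Let $T_\epsilon$ be the interval ending at $b$ with $w(T_\epsilon)=\epsilon$, and define
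$$\Lambda(\epsilon)=\int_{T_\epsilon}(1+|x|)f(x)\,dx .$$
For a regular tail, $(1+|x|)f(x)^{2/3}\to0$ as $x\uparrow b$. Hence
$$\Lambda(\epsilon)=o(\epsilon)\quad\text{as }\epsilon\to0. \tag{4}$$

### A. The Two Resolutions Disagree at the Last Threshold

The coarse resolution favors a threshold midway between the neighboring centroids. By property 1, the fine resolution favors coarse cells with equal values of $w$. The last two cells cannot meet both demands.

*Lemma 2:* If $f$ has a regular tail, there is a $u_0\in S$ with the following property. Whenever $u_0\le u<t<b$, the intervals $B=(u,t)$ and $A=(t,b)$ satisfy
$$w(B)<w(A)\qquad\text{or}\qquad t>\tfrac12\big(\mu(A)+\mu(B)\big).$$
For centered Gaussian and Laplacian sources, one may take $u_0=0$.

*Proof:* Choose $u_0$ so that $f$ is nonincreasing on $(u_0,b)$. Put $y=\mu(B)$, $r=t-y$, and $\ell=\mu(A)-t$. We assume $r\le\ell$ and prove $w(B)<w(A)$.

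Let $\nu=\int_u^y(y-x)f=\int_y^t(x-y)f$, and let $\omega(x)=\int_x^yf^{1/3}$. For $u<x<y$, monotonicity gives $\omega(x)\le(y-x)f(x)^{1/3}$. Therefore
$$\nu\ge\int_u^y\omega f^{2/3}\ge f(y)^{1/3}\int_u^y\omega f^{1/3}=\tfrac12f(y)^{1/3}\omega(u)^2 .$$
Monotonicity also gives $2\nu\le r^2f(y)$. Eliminating $f(y)$ yields $\omega(u)\le(2r\nu)^{1/3}$. Since $\nu=\int_0^r(r-\tau)f(t-\tau)\,d\tau$ and $r\le\ell$,
$$\begin{aligned}w(B)&\le\int_0^\ell f(t-\tau)^{1/3}d\tau+\Big(2\ell\int_0^\ell(\ell-\tau)f(t-\tau)\,d\tau\Big)^{1/3}\\&\le2\ell\max_{[t-\ell,t]}f^{1/3}.\end{aligned} \tag{5}$$

For a regular tail, dominated convergence gives
$$\frac{\ell}{\sigma(t)}\to\frac1{1-2\gamma},\qquad\frac{w(A)}{\sigma(t)f(t)^{1/3}}\to\frac3{1-3\gamma}.$$
(When $\gamma<0$, monotonicity makes the ratio in (3) tend to zero for $\tau\ge-1/\gamma$.) Let $\xi=(1-2\gamma)/(1-3\gamma)$, which exceeds $2/3$. By (3), the cube of the ratio of the last bound in (5) to $w(A)$ tends to
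$$\frac8{27}\,\xi^{1/\gamma-3}=\frac8{27}\,\xi^{1/(\xi-1)},$$
read as $8e/27$ when $\gamma=0$. This expression decreases strictly in $\xi$ and equals 1 at $\xi=2/3$. The limit is thus less than 1, and any $u_0$ close enough to $b$ works.

For $f\propto e^{-|x|}$ and $t>0$, we have $\ell=1$ and $w(A)=3f(t)^{1/3}$. The bound (5) is at most $2e^{1/3}f(t)^{1/3}$, which is smaller.

For the standard Gaussian and $t>0$, let $Z$ be $X-t$ conditioned on $X>t$. Integration by parts gives $EZ^2+t\ell=1$. Since $Z$ has a nonincreasing density, it is a mixture of uniform variables on intervals starting at zero, so $EZ^2\ge\frac43\ell^2$. Thus $s=t\ell$ lies in $[0,1]$, and $\ell^2\le\frac34(1-s)$.

It follows that $f(t-\tau)\le f(t)e^{\tau/\ell}$ for $\tau\ge0$. The first bound in (5) then gives
$$\frac{w(B)}{\ell f(t)^{1/3}}\le3(e^{1/3}-1)+(2e-4)^{1/3}<2.32 .$$
Jensen's inequality for the density $e^{-\tau^2/8}/\sqrt{2\pi}$ on $(0,\infty)$ gives
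$$\begin{aligned}\frac{w(A)}{\ell f(t)^{1/3}}&\ge\int_0^\infty e^{-\tau^2/8-s(\tau/3-\tau^2/8)}d\tau\\&\ge\sqrt{2\pi}\exp\Big(-s\Big(\tfrac23\sqrt{2/\pi}-\tfrac12\Big)\Big)>2.42 .\end{aligned}$$
This completes the proof. ■

### B. Regular Tails Preclude Convexity at Small Weights

*Theorem 1:* Suppose that $f$ has a regular tail. There are constants $k_0$ and $C_0$ such that the following statements hold for each fixed $k\ge k_0$.

(i) There are $c>0$ and $n_0$ such that no optimal code is convex when
$$n\ge n_0\qquad\text{and}\qquad\theta\le\frac{c}{n^3\Lambda(C_0/n)} .$$

(ii) If $\theta=\kappa/n^2$ for a fixed $\kappa>0$, then the ratio of the best convex cost to the optimal cost has lower limit greater than 1 as $n\to\infty$.

For Gaussian and Laplacian sources, one may take $k_0=4$.

The weights in (ii) are those for which the two terms of $J$ have comparable size. By (4), they fall within the range in (i) for large $n$.

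*Proof:* We first describe the limit of good convex codes, and then improve on them by reassigning the tail.

Consider a sequence of convex codes with $n\to\infty$ and arbitrary weights $\theta$. Suppose that each code is optimal for its coarse partition and costs at most $1+o(1)$ times the best convex cost. Pass to a subsequence along which the coarse thresholds converge in $[-\infty,\infty]$ and $\theta/(\theta+n^{-2})\to\lambda\in[0,1]$. Let $\mathcal P$ be the limiting partition. By property 3,
$$\frac{J}{\theta+n^{-2}}\to\Phi(\mathcal P)=\sum_{A\in\mathcal P}\Big(\lambda d(A)+(1-\lambda)\frac{w(A)^3}{12}\Big).$$
Comparison with fixed partitions shows that $\mathcal P$ minimizes $\Phi$ among partitions into at most $k$ intervals. Splitting an interval strictly decreases $\Phi$, so $\mathcal P$ has $k$ nonempty cells.

The minimum of $\Phi$ tends to zero as $k\to\infty$, uniformly in $\lambda$. Fix $u_0<u_1<u_2<b$, with $u_0$ from Lemma 2. For $k\ge k_0(f)$, no cell of $\mathcal P$ contains $(u_0,u_1)$ or $(u_1,u_2)$. The last two cells $B=(u,t)$ and $A=(t,b)$ therefore have $u\ge u_0$. For centered Gaussian and Laplacian sources with $k\ge4$, reflecting the codes if necessary gives $u\ge0$. In either situation Lemma 2 applies.

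Let $B_n$ and $A_n$ be the last two coarse cells of the codes. With the codewords held fixed, moving a point $x$ from $A_n$ to $B_n$ changes its coarse error by
$$\psi_n(x)=(x-\mu(B_n))^2-(x-\mu(A_n))^2.$$
These affine functions converge to an increasing affine function $\psi$ that vanishes at $m=(\mu(A)+\mu(B))/2$. In particular, $|\psi_n(x)|\le C(1+|x|)$.

*Part (i).* In any optimal code, the last fine cell $T=(s,b)$ has $d(T)\le Cn^{-2}$, so $s\to b$ as $n\to\infty$. Property 4 and dominated convergence in (3) give
$$g(T)\ge cf(s)\sigma(s)^3\ge c\,w(T)^3.$$
Lemma 1(d) now gives $w(T)\le C_0/n$ for large $n$, with $C_0$ depending only on $f$.

If (i) fails, there is a sequence of optimal convex codes as above with $\theta n^3\Lambda(C_0/n)\to0$. Along it,
$$\int_T\psi_nf\le C\Lambda(C_0/n). \tag{6}$$

Suppose first that $w(B)<w(A)$. Move $T$ to the coarse cell $B_n$ and keep it as one fine cell. The interval $B_n$ now has $n-1$ fine codewords instead of $n$, while $A_n\setminus T$ has $n$ instead of $n-1$. By property 3, redesigning these fine codewords decreases $D_2$ by at least
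$$\frac{w(A)^3-w(B)^3+o(1)}{6n^3}.$$
By (6), $\theta D_1$ increases by $o(n^{-3})$. This contradicts optimality.

Otherwise, Lemma 2 gives $t>m$. Fix $m<v_0<v_1<v_2<t$. For large $n$, the interval $(v_1,v_2)$ lies in $B_n$, so it meets a fine cell $I\subset B_n$ with $p(I)\ge c/n$. Since $d(I)\to0$, this cell cannot contain $(v_0,v_1)$. Hence $\psi_n\ge c$ on $I$.

Exchange $I$ and $T$ between their coarse cells. This leaves $D_2$ unchanged and changes $D_1$ by at most $C\Lambda(C_0/n)-c/n$. By (4) the change is negative, again a contradiction.

*Part (ii).* Here $0<\lambda<1$. Start with a subsequence that attains the lower limit. By property 1, it suffices to find a partition into $k$ Borel sets with a smaller value of $\Phi$ than $\mathcal P$.

If $w(B)<w(A)$, move $T_\epsilon$ from $A$ to $B$. By (4), this changes $\Phi$ by at most
$$-\tfrac14(1-\lambda)\big(w(A)^2-w(B)^2\big)\epsilon+o(\epsilon).$$
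If $t>m$, choose $v_1,v_2$ as above and exchange $T_\epsilon$ with a subinterval of $(v_1,v_2)$ having the same value of $w$. This changes $\Phi$ by at most $\lambda(C\Lambda(\epsilon)-c\epsilon)$. Both changes are negative for small $\epsilon$. ■

The value $k_0=4$ cannot be lowered for Gaussian or Laplacian sources. Their optimal conventional quantizers are unique [11] and hence symmetric. The optimal $2n$-level quantizer thus places $n$ cells in each cell of the optimal two-level quantizer. When $R_1=1$, a convex code therefore minimizes both distortions at once.

The next example shows the size of the effect. Its numerical values are rounded and are not used in any proof.

*Example 1:* Let $X$ be standard Gaussian and $R_1=2$. By property 1, a fixed coarse partition allows asymptotically optimal fine distortion exactly when its four cells have equal values of $w$. For intervals, this forces thresholds at $0$ and $\pm1.168$, and gives $D_1\approx0.1244$.

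Now take the cells $(0,1.08)\cup(s,\infty)$ and $(1.08,s)$, together with their mirror images. These have equal values of $w$ when $s\approx3.694$, and they give $D_1\approx0.1209$. The best conventional four-level quantizer has distortion $0.1175$. Reassigning the tails thus removes about half of the coarse penalty. □

### C. The Range of Weights is Sharp for Generalized Gaussians

*Theorem 2:* Let $f(x)\propto e^{-|x|^\beta}$ with $\beta>0$, and fix $k\ge k_0$ as in Theorem 1. There are constants $0<c<C$ such that, for all sufficiently large $R_2$,

- no optimal code is convex if $\theta\le cR_2^{1/\beta-2}$;
- every optimal code is convex if $\theta\ge CR_2^{1/\beta-2}$.

The critical weight thus has order $R_2^{-3/2}$ for the Gaussian and $R_2^{-1}$ for the Laplacian. For any *fixed* weight and $k\ge k_0$, optimal codes are eventually convex if $\beta>1/2$ and eventually non-convex if $\beta<1/2$.

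The second assertion is proved by comparing the cost of deleting a codeword with the gain from inserting one. This device is familiar from conventional quantization; see, for example, [12].

*Proof:* Write $T_{C_0/n}=(s,\infty)$. By (3),
$$n^{-3}\asymp f(s)\sigma(s)^3,\qquad\Lambda(C_0/n)\asymp sf(s)\sigma(s).$$
Thus $s^\beta\asymp R_2$ and $n^3\Lambda(C_0/n)\asymp s/\sigma(s)^2\asymp R_2^{2-1/\beta}$. The first assertion follows from Theorem 1.

Suppose that the second fails. Then there is a sequence of non-convex optimal codes with $n\to\infty$ and $\theta/R_2^{1/\beta-2}\to\infty$. Comparison with a code that refines the best $k$-level quantizer gives
$$D_1\le d_k(S)+kd_n(S)/\theta\to d_k(S)<d_{k-1}(S).$$
The coarse codewords are therefore bounded and separated from each other, and the coarse cell probabilities are bounded away from zero. Indeed, if a codeword escaped, two codewords merged, or a probability vanished along a subsequence, then Fatou's lemma would give $\liminf D_1\ge d_{k-1}(S)$ along a further subsequence.

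By Lemma 1(c), each code has a descent $I,I'$. By reflection, assume that their common endpoint is $t\ge0$. Inequality (2) gives $z'-z\ge c\theta$, so one of these cells has length at least $R_2^{-2}$ for large $n$.

If $t^\beta\le\frac12\ln n$, then $f\ge c/n$ on $[t-1,t+1]$, and that cell has distortion at least $cn^{-1}R_2^{-6}$. This contradicts Lemma 1(d). Hence $t^\beta>\frac12\ln n$. Put $r=t-z$ and $\sigma=\sigma(t)$. By (1),
$$r^2\ge\theta(y-y')(2t-y-y')\ge c\theta t. \tag{7}$$

We next bound $r$ from above. Encode $I'$ with the codewords $(y,z)$ of $I$. Since $t>y>y'$, this does not increase $D_1$. It increases $D_2$ by at most
$$\int_t^\infty(x-z)^2f\le Cf(t)\sigma(r^2+\sigma^2),$$
and it frees a fine codeword in the coarse cell that contained $I'$.

That coarse cell has probability at least $c$. It therefore contains a fine cell $I_0$ of length at least $c/n$ that meets a fixed interval $[-N,N]$. Since $d(I_0)\to0$, the cell lies in $[-N-1,N+1]$ and differs from $I'$. Property 4 gives $g(I_0)\ge cn^{-3}$. The freed codeword can be used to split $I_0$, so optimality requires
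$$f(t)\sigma(r^2+\sigma^2)\ge cn^{-3}. \tag{8}$$

On the other hand, adding the codeword $t-r/2$ to $I$ saves at least $r^2/4$ at every point of $(t-r/2,t)$. Lemma 1(d) gives
$$\tfrac14r^2f(t)\min(r/2,t)\le g(I)\le Cn^{-3}.$$
Together with (8), this gives $r^2\min(r/2,t)\le C\sigma(r^2+\sigma^2)$. Since $t/\sigma\to\infty$, we conclude that $r\le C\sigma$.

Now (8) gives $f(t)\sigma^3\ge cn^{-3}$, so $t^\beta\le C\ln n$ and hence $t^\beta\asymp R_2$. Finally, (7) gives
$$\theta\le C\sigma^2/t\le CR_2^{1/\beta-2},$$
a contradiction. ■

## IV. Sources without Tails

In this section $S=(0,1)$ and
$$|\ln f(x)-\ln f(x')|\le L|x-x'| . \tag{9}$$
After rescaling, this covers every Lipschitz density that is bounded away from zero on a bounded interval of support. Note that $e^{-L}\le f\le e^L$.

*Theorem 3:* Under (9), there is a $k_1$, depending only on $L$, such that every optimal code is convex for all $k\ge k_1$, all $n\ge2$, and all $\theta>0$. If $L\le1/6$, the conclusion holds for every $k$.

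The proof has two parts. We first show that a descent near its coarse codewords can be improved by reversing it. We then show that every point is near its coarse codeword.

### A. Descents Lie Far from Their Codewords

Exchanging the two cells of a descent need not help, because their probabilities may differ. The next lemma also moves their common endpoint, in such a way that neither distortion increases. This makes the argument independent of $\theta$ and $n$.

*Lemma 3:* Let $I,I'$ be a descent. Put $U=I\cup I'$, $\delta=|U|$, and $m=(y+y')/2$. If
$$L\delta\le1/6\qquad\text{and}\qquad L|\mu(U)-m|\le1/6,$$
then the code is not optimal.

*Proof:* Condition on $X\in U$, and let $Q:[0,1]\to\overline U$ be the quantile function. Splitting $U$ at quantile $s$ gives two centroids at distance
$$\Delta(s)=\int_0^1\big[Q(s+(1-s)\tau)-Q(s\tau)\big]\,d\tau .$$
The fine distortion of this split is $\operatorname{Var}(X\mid X\in U)-s(1-s)\Delta(s)^2$.

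By (9), $\max Q'\le e^{L\delta}\min Q'$, and $\int_0^1Q'=\delta$. The formula for $\Delta$ gives $\Delta\ge\frac12\min Q'$. Differentiating it gives $|\Delta'|\le\frac12(\max Q'-\min Q')$. With $\eta=e^{L\delta}-1$, we obtain
$$\Delta\ge\tfrac12\delta e^{-L\delta},\qquad|(\ln\Delta)'|\le\eta. \tag{10}$$

Now let $s=p(I)/p(U)$. By reflection, assume $s\le1/2$. Let $s'$ be the smallest number in $[s,1-s]$ such that
$$1-s-s'\le2\eta s'(1-s'). \tag{11}$$
Such a number exists because $1-s$ satisfies the inequality. Split $U$ at quantile $s'$. Give the left part to the coarse codeword $y'$ and the right part to $y$, and use the centroids of the parts as fine codewords. Every coarse cell keeps its number of fine cells.

If $s'=s$, the fine distortion does not increase. If $s'>s$, then (11) is an equality, and
$$\ln\frac{s'(1-s')}{s(1-s)}\ge\frac{(s'-s)(1-s-s')}{s'(1-s')}=2\eta(s'-s)\ge\ln\frac{\Delta(s)^2}{\Delta(s')^2}.$$
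Again the fine distortion does not increase.

Since $(x-y')^2-(x-y)^2=2(y-y')(x-m)$, the conditional coarse distortion decreases by $2(y-y')$ times
$$\begin{aligned}&\int_s^1(Q-m)-\int_0^{s'}(Q-m)\\&\quad=(1-s-s')(\mu(U)-m)+s(1-s)\Delta(s)+s'(1-s')\Delta(s').\end{aligned}$$
The hypotheses, (10), and the bound $\eta\le L\delta e^{L\delta}$ give
$$2\eta|\mu(U)-m|\le\tfrac13\delta e^{1/6}<\tfrac12\delta e^{-1/6}\le\Delta(s').$$
By (11), the third term above is therefore at least the absolute value of the first. The second term is positive, so $D_1$ strictly decreases. ■

### B. Every Point Lies Near Its Codeword

A small value of $D_1$ does not by itself exclude a few distant fine cells, because $n$ may be arbitrarily large. Such cells are the ones used in Theorem 1. The next lemma excludes them under (9).

*Lemma 4:* For each $h\in(0,1)$ there is a $k_1(L,h)$ such that every optimal code with $k\ge k_1(L,h)$ satisfies $|x-y(x)|\le h$ on every fine cell.

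*Proof:* All constants depend only on $L$ and $h$.

*Step 1: A pointwise bound.* For a fine cell $(u,v)$ with centroid $z$, the centroid condition and (9) give $(v-z)^2\le e^{L(v-u)}(z-u)^2$. Therefore
$$V(v)\le e^{L(v-u)}V(u)+2\theta\int_u^v|x-y(x)|\,dx .$$
The same inequality holds with $V(u)$ and $V(v)$ exchanged. By (1), $V$ is continuous, so we may iterate from cell to cell. For any two endpoints $t,t'$ of fine cells, the Cauchy–Schwarz inequality then gives
$$V(t)\le e^LV(t')+C\theta\sqrt{D_1}. \tag{12}$$

On an interval, the maximum of $(x-x_0)^2$ is at most four times its mean. The same is thus true of $V$ on each fine cell, and the maximum is attained at an endpoint. On some cell the mean of $V$ is at most $\int_0^1V\le e^LJ$. With (12), this gives
$$\max V\le C\big(J+\theta\sqrt{D_1}\big). \tag{13}$$

The same argument with $\theta=0$ applies to an optimal conventional $K$-level quantizer. Since $d_K(S)\le K^{-2}$, its cells have length at most $C/K$. Grouping them consecutively gives a two-resolution code with $D_2=d_K(S)$ and $D_1\le C/k^2$.

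No code has $D_2<d_K(S)$. Every optimal code therefore has $D_1\le C/k^2$ and $J\le C(K^{-2}+\theta k^{-2})$. By (13),
$$\max V\le C\big(K^{-2}+\theta/k\big). \tag{14}$$
In particular, $|x-y(x)|^2\le C/(\theta K^2)+C/k$. For large $k$ this proves the lemma unless $\theta\le CK^{-2}$, which we assume from now on.

By (14), every fine cell then has length at most $C/K$. Some cell has length at least $1/K$, so $V\ge1/(4K^2)$ at one of its endpoints. For large $k$, (12) gives $V\ge cK^{-2}$ at every endpoint.

*Step 2: Good cells.* Let $\epsilon>0$ be small. The constants below do not depend on $\epsilon$, and $k$ is taken large after $\epsilon$ is fixed. Call a fine cell $I$ *good* if $|x-y(x)|\le\epsilon$ throughout $I$. Evaluating $V$ at an endpoint of a good cell gives $|I|^2\ge cK^{-2}-\theta\epsilon^2$. Good cells therefore have length at least $c/K$.

For large $k$, all fine cells are shorter than $\epsilon/2$. The set where $|x-y(x)|>\epsilon/2$ has Lebesgue measure at most $C/(k\epsilon)^2$, which is also less than $\epsilon/2$ for large $k$. Consequently, the $\epsilon$-neighborhood of every point of $[0,1]$ contains a good cell.

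*Step 3: No cell is short.* Let $I$ be a fine cell that is not good, with coarse codeword $y$. Encoding $I$ with the codewords of an adjacent cell increases $J$ by at most $C|I|K^{-2}$ and frees a fine codeword attached to $y$.

Choose a good cell $I_0$ in the $\epsilon$-neighborhood of $y$. One of its endpoints is at distance $r\ge|I_0|/2$ from its centroid. Place the freed codeword at that endpoint. Use it, together with $y$, to encode the points of $I_0$ within $r/4$ of the endpoint.

Each such point saves at least $r^2/2-\theta\epsilon^2\ge cK^{-2}$, so $J$ decreases by at least $cK^{-3}$. Optimality forces $|I|\ge c/K$. This bound now holds for all fine cells.

*Step 4: A cyclic exchange.* This step adapts the cyclical monotonicity argument of optimal transport. Suppose that a fine cell $I_0$ with coarse codeword $y$ contains a point $x_0$ with $|x_0-y|>h$. Take $\epsilon\le h/3$. By Step 3, $I_0$ contributes at least $c/K$ to $D_1$.

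Choose equally spaced points $x_0,x_1,\dots,x_l=y$ with spacing between $3\epsilon$ and $6\epsilon$, so that $l\le1/(3\epsilon)$. For $1\le i\le l$, choose a good cell $I_i$ in the $\epsilon$-neighborhood of $x_i$. The cells $I_0,\dots,I_l$ are distinct.

Simultaneously move each $I_i$ with $i<l$ to the coarse cell of $I_{i+1}$, and move $I_l$ to the coarse cell of $I_0$. Every coarse cell still has $n$ fine cells, and $D_2$ is unchanged. Each moved point is within $9\epsilon$ of its new coarse codeword. The moved cells thus contribute at most
$$(l+1)(9\epsilon)^2\,C/K\le C\epsilon/K$$
to $D_1$. For small $\epsilon$, this is less than the former contribution of $I_0$ alone, contradicting optimality. ■

*Proof of Theorem 3:* By Lemma 1(c), it suffices to exclude descents. If $L\le1/6$, every descent satisfies the hypotheses of Lemma 3, since all codewords lie in $[0,1]$.

Otherwise, apply Lemma 4 with $h=1/(24L)$. Each cell of a descent has length at most $2h$, and their common endpoint is within $h$ of both coarse codewords. Thus $\delta\le4h$ and $|\mu(U)-m|\le3h$. Lemma 3 again applies. ■

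### C. The Implications for Code Design

For a log-concave density that satisfies (9), Theorem 3 complements the uniqueness theorem of [4]. When $k\ge k_1$, the unique locally optimal convex code with $K$ fine cells is optimal among all codes.

Theorems 1 and 3 also give an exact criterion within a natural class. Suppose that $S=(0,1)$ and that $f|_S$ extends analytically to a neighborhood of $[0,1]$. Then the following are equivalent:

- For all sufficiently large $R_1$, convex codes are optimal for every $R_2$ and every $\theta$.
- The extension of $f$ is positive at both $0$ and $1$.

Indeed, positive endpoint values imply (9), while a zero of order $\nu$ at an endpoint is a regular tail with $\gamma=-1/\nu$.

The negative result extends to $M>2$ resolutions. Placing weight only on the first and last resolutions gives a two-resolution problem with $n=2^{R_2+\cdots+R_M}$. At fixed rates, the optimal cost and the best convex cost are continuous in the weights. The strict gap in Theorem 1(ii) therefore persists when the intermediate resolutions receive sufficiently small positive weights.

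## V. Conclusions

Non-convex codecells occur in optimal two-resolution quantizers for the Gaussian and Laplacian sources at every first rate of at least two bits, provided that the incremental rate is large and the coarse weight is below a threshold whose order is given by Theorem 2. The tail is responsible. After truncation to a bounded interval, convex codes are exactly optimal for all sufficiently large first rates, at every incremental rate and every positive weight. We have not determined the constant in the threshold of Theorem 2, or whether Theorem 3 extends to more than two resolutions.
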